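# Reconstructing Sparse Random Utility Models from Logarithmic Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Utility Model (RUM) on $n$ items is a distribution over rankings. Given a subset of the items, called a slate, a Max-Dist oracle reports how likely each member is to be ranked first in it. Chierichetti, Kumar, and Tomkins (SODA 2018) proved that if the RUM is supported on $k$ rankings, then $O(nk)$ queries determine the answer on every slate. Their queries contain up to $n$ items, and their algorithm can display $\Theta(n^2k)$ items in total.

We obtain the same exact reconstruction from slates whose size is logarithmic in $k$ and independent of $n$. For every fixed $\delta>0$, we give a zero-error polynomial-time algorithm that makes $O((nk)^{1+\delta})$ queries in expectation, each to a slate of size $O(\log 2k)$. The rankings and their weights are arbitrary. Another setting of the parameters displays $(nk)^{1+o(1)}$ items in total. These bounds are nearly optimal, since $\Omega(nk/\log^2 2k)$ queries are necessary whatever the slate size. We also determine the smallest slate size that permits reconstruction. It is exactly $\lfloor\log_2k\rfloor+2$, and at this size $O(nk^2\log n)$ queries suffice.

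## 1 Introduction

Discrete choice theory describes how people pick one option from a finite set. An experimenter who wants to learn the preferences of a population offers sets of options, or *slates*, and records how often each option wins. The goal is to predict the outcome on slates that were never offered. Both the number of experiments and their size matter, since a catalog may hold millions of items while a user will look at only a few.

**Random utility models.** In a Random Utility Model, or RUM, each user has a ranking of the $n$ items, drawn from a common distribution $D$, and picks the best item on the slate. General RUMs are hard to learn in both respects. Exact reconstruction needs $\Omega(2^n)$ queries [5], and even prediction with small constant error needs slates of size $\Omega(\sqrt n)$ [4].

The main positive result of Chierichetti, Kumar, and Tomkins [5, Theorem 4.1] removes the first obstacle for populations with few types. If $D$ is supported on $k$ rankings, then $O(nk)$ queries for exact winning probabilities determine these probabilities on all slates. The second obstacle remains. Their algorithm starts by offering the whole universe and then deletes one item at a time. It needs large slates because it discovers which item follows a prefix of a ranking by offering everything outside that prefix.

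For $k=1$, sorting replaces these queries by $O(n\log n)$ pairwise comparisons. We ask whether something similar is possible for every $k$. One cannot just sort each ranking separately. The oracle only reports aggregates, and the rankings are not identifiable even when $k=2$ [5, Lemma 6.1].

### 1.1 Our contributions

We show that logarithmic slates suffice, with almost no increase in the number of queries. Every algorithm in the table recovers all winning distributions exactly. Our query counts and totals are expectations, and our slate sizes hold in the worst case.

| | Largest slate | Queries | Items displayed |
|---|---|---|---|
| [5, Theorem 4.1] | $n$ | $O(nk)$ | $O(n^2k)$ |
| Theorem 4.1 | $\lfloor\log_2k\rfloor+2$ | $O(nk^2\log n)$ | $O(nk^2\log n\log 2k)$ |
| **Theorem 5.1(ii)** | $O_\delta(\log 2k)$ | $O_\delta((nk)^{1+\delta})$ | $O_\delta((nk)^{1+\delta}\log 2k)$ |
| **Theorem 5.1(iii)** | $O(\log^2 nk)$ | $(nk)^{1+o(1)}$ | $(nk)^{1+o(1)}$ |
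| Lower bounds ($k\le 2^{n-2}$) | $\lfloor\log_2k\rfloor+2$ | $\Omega(nk/\log^2 2k)$ | $\Omega(nk/\log^2 2k)$ |

**Lower bounds.** Section 3 proves the last row. For $k\le n/4$ it also gives a lower bound of $\Omega(nk)$ queries. Thus the query count of [5] cannot be reduced in general, and the resource left to save is the size of the queries.

**Slates of optimal size.** Section 4 gives an algorithm that never offers more than $\lfloor\log_2k\rfloor+2$ items. It views the RUM as a flow on the Boolean cube and runs an analogue of Quicksort on the flow.

**Almost optimal query count.** Our main result, in Section 5, removes the extra factor of $k$ at the price of $(nk)^{\delta}$ and a constant factor in slate size. The proof has two parts. We show that any union of $k$ monotone paths in the cube can be recursively divided into subcubes so that few edges are cut while many coordinates still vary. We then process the subcubes in an order that lets each be isolated from the unfinished ones by a short combination of small slates.

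Our results concern the exact oracle. They carry over to sampled choices when the weights have a small common denominator (Corollary 5.1). We make no claim about sample complexity for arbitrary weights.

### 1.2 Related work

The closest work is [5], and we recover the same prefix probabilities as it does. These are the Block–Marschak polynomials [2, 7], whose interpretation as a flow is due to Fiorini [9]. Susan et al. [15] learn a graph representation of a distribution over rankings from noisy choices on adaptively selected slates. Farias, Jagabathula, and Shah [8] recover sparse RUMs from limited data under signature and linear independence conditions, which we do not assume. For unrestricted support, Chierichetti et al. [4] show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient for small constant error.

Mao and Wu [12] recover a mixture of $k$ permutations from $O(n^2k)$ queries, each giving the joint law of $\lfloor\log_2k\rfloor+1$ pairwise comparisons. They prove that this group size is optimal and leave the optimal query count open. Our slate-size threshold is the analogue of theirs for winner data. Their oracle can combine comparisons of unrelated pairs, and so it identifies the permutations themselves. A winning probability only combines comparisons that involve one common item.

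For a fixed item, the winning probability is a sparse polynomial in the indicator vector of the slate's complement. Recovering such functions one coordinate at a time is a known method; see Chakrabarty and Huang [3], and see [6, 13] for related interpolation problems. The fact that monomials of logarithmic degree suffice is also classical [1, 10], and we reprove it as Lemma 4.1. Applying these tools separately to each item costs $O(n^2k)$ queries on small slates. Our contribution is to share the work among items. We also use random pivoting [11], backwards analysis [14], and the averaging argument behind Kraft's inequality.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ with $n\ge3$. We write $\lg$ for $\log_2$, $H_n$ for the $n$th harmonic number, $\triangle$ for symmetric difference, and $A+x$ for $A\cup\{x\}$. Permutations list the items from best to worst. A *prefix* of a permutation is the set of its first $t$ items, for some $0\le t\le n$.

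Throughout, $D$ is supported on at most $k$ permutations $\pi_1,\pi_2,\dots$, the bound $k$ is known, and $N=nk$.

### 2.2 Query models

For a nonempty slate $T$ and $s\in T$, let $D_T(s)$ be the probability that $s$ precedes the rest of $T$ in $\pi\sim D$. As in [5], the Max-Dist oracle returns $D_T$ and the Max-Sample oracle returns one draw from $D_T$. Queries are to Max-Dist unless stated otherwise.

An algorithm *reconstructs* $D$ if its output specifies $D_T$ exactly for every $T$. Our algorithms are randomized but always correct. Running times count arithmetic operations.

### 2.3 RUMs as flows

For $s\notin A$, the *edge* $(A,s)$ of the cube $2^{[n]}$ goes from its *tail* $A$ to $A+s$ and has *label* $s$. Its *weight* $P(A,s)$ is the probability that the items preceding $s$ are exactly those in $A$. Then

$$D_T(s)=\sum_{A:\,A\cap T=\varnothing}P(A,s).\tag{2.1}$$

Each $\pi_j$ is a monotone path from $\varnothing$ to $[n]$, and $P$ is the weighted sum of these paths. An edge is *live* if its weight is positive. There are at most $k$ live edges with each label and at most $N$ in all. Our algorithms output the live edges and their weights, which suffices by (2.1).

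A *cell* is a subcube, obtained by *fixing* the membership of some items. An edge is *in* a cell $Q$ if both of its endpoints are. Let $V(Q)$ be the set of endpoints of live edges in $Q$. Let $X(Q)$ be the set of items that belong to some but not all members of $V(Q)$. The *width* of $Q$ is $|X(Q)|$; it cannot increase on passing to a subcell.

If $s$ is not fixed in $Q$, *splitting $Q$ by $s$* produces the cells
$$Q^0=\{A\in Q:s\notin A\},\qquad Q^1=\{A\in Q:s\in A\}.$$
The split *cuts* the live edges in $Q$ with label $s$.

For $A\in Q$, the *excess* $e_Q(A)$ is the weight of the edges in $Q$ leaving $A$ minus the weight of those entering $A$. We call $A$ a *source* if $e_Q(A)>0$ and a *sink* if $e_Q(A)<0$. For the whole cube, the excess is $1$ at $\varnothing$, $-1$ at $[n]$, and zero elsewhere.

**Lemma 2.1.** *Let $Q$ be a cell.*

*(a) $Q$ has at most $k$ sources and at most $k$ sinks. Every $A\in V(Q)$ satisfies $B\subseteq A\subseteq B'$ for some source $B$ and sink $B'$.*

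*(b) From $e_Q$ one can compute the total weight of the edges in $Q$ with any given label. If $Q$ has a live edge, one can also compute $X(Q)$ and the common value of $A\setminus X(Q)$ for $A\in V(Q)$.*

*(c) From $e_Q$ and the weighted edges cut by a split, one can compute $e_{Q^0}$ and $e_{Q^1}$.*

*Proof.* A monotone path meets $Q$ in a contiguous subpath. It contributes to $e_Q$ positively only at the first vertex of that subpath and negatively only at the last. This gives the counts in (a). Next, start from a live edge in $Q$ and walk backwards along live edges in $Q$ for as long as possible. The walk ends at a vertex with positive outflow and no inflow, which is a source. Walking forwards ends at a sink. This proves (a).

The edges in $Q$ with label $s$ have total weight $-\sum_{A\ni s}e_Q(A)$, since every other edge contributes zero to this sum. Sources and sinks belong to $V(Q)$. By (a), an item whose membership is constant on them is constant on all of $V(Q)$. This proves (b).

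For (c), if the split is by $s$ and $A\in Q^0$, then $e_{Q^0}(A)=e_Q(A)-P(A,s)$ and $e_{Q^1}(A+s)=e_Q(A+s)+P(A,s)$. ∎

## 3 Lower bounds

We first establish the targets for our algorithms. Let $d=\lfloor\lg k\rfloor$. A *block* consists of $d+2$ items $x_1,\dots,x_d,a,b$. Given $\sigma:2^{[d]}\to\{0,1\}$, we define one ordering of the block for each $S\subseteq[d]$:

- first come the $x_i$ with $i\in S$, by increasing index;
- next come $a,b$ if $\sigma(S)=1$, and $b,a$ otherwise;
- last come the remaining $x_i$, by increasing index.

Let $D^\sigma$ pick $S$ uniformly and return its ordering.

**Lemma 3.1.** *If $\{a,b\}\not\subseteq T$, then $D^\sigma_T$ does not depend on $\sigma$. Otherwise it depends on $\sigma$ only through*
$$D^\sigma_T(a)=2^{-d}\sum_{S\subseteq[d]\setminus J}\sigma(S),\qquad\text{where } J=\{i:x_i\in T\}.$$
*These values, over all $J\subseteq[d]$, determine $\sigma$.*

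*Proof.* Changing $\sigma(S)$ swaps two adjacent items in one ordering. The winner changes exactly when $a,b\in T$ and $S\cap J=\varnothing$, and in that case probability moves between $a$ and $b$ only. The last claim is Möbius inversion. ∎

**Theorem 3.1.** *If $n\ge\lfloor\lg k\rfloor+2$, there are two RUMs with support at most $k$ that agree on all slates of size at most $\lfloor\lg k\rfloor+1$ and disagree on some larger slate.*

*Proof.* Use one block, followed by the other items in a fixed order. Compare $\sigma(S)=|S|\bmod2$ with $1-\sigma$. If $J\ne[d]$, half the subsets of $[d]\setminus J$ are odd, so the two sums in Lemma 3.1 are equal. If $J=[d]$, they differ. The two RUMs therefore disagree exactly on the slates that contain the whole block. ∎

**Theorem 3.2.** *Suppose that an algorithm makes at most $q$ queries, of any size, and reconstructs each RUM of support at most $k$ with probability at least $1/2$. If $k\le2^{n-2}$, then $q=\Omega(nk/\log^22k)$. If $k\le n/4$, then $q=\Omega(nk)$.*

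*Proof.* Suppose that $2^\beta$ instances have pairwise different oracles, and that each slate has at most $\alpha$ possible answers on them. Once its random bits are fixed, the algorithm is correct on at most $\alpha^q$ of the instances. Hence $q\lg\alpha\ge\beta-1$.

For the first bound, take $m=\lfloor n/(d+2)\rfloor\ge1$ blocks, each with its own function $\sigma$. The permutation indexed by $S$ lists the blocks in a fixed order, orders each according to $S$, and ends with the leftover items in a fixed order. Only the first block that meets a slate affects the answer. By Lemma 3.1 we may take $\alpha=k+1$ and $\beta=m2^d\ge nk/(4d+8)$.

For the second bound, let $m=\lfloor n/2\rfloor$ and use items $a_1,\dots,a_m,b_1,\dots,b_m$, with any leftover item placed last. For $j=0,\dots,k-1$, the $j$th permutation has weight $1/k$. It starts with $b_1,\dots,b_j$. It continues with the pairs $\{a_i,b_{i+j}\}$ for $i=1,\dots,m-j$, each ordered by its own hidden bit. It then lists the remaining $a_i$ by increasing index.

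Both kinds of items always appear by increasing index. So if a slate contains both kinds, only its first $a_i$ and its first $b_{i'}$ can win. Their order depends on a hidden bit only in the permutation $j=i'-i$. Slates without both kinds do not depend on the bits, and the slate $\{a_i,b_{i+j}\}$ reveals the bit of that pair. Thus we may take $\alpha=2$ and $\beta\ge km/2$. ∎

By Markov's inequality, the same bounds hold for the expected query count of a zero-error algorithm.

## 4 An algorithm with optimal slate size

We now match Theorem 3.1. We begin with a standard interpolation fact, whose recursion is that of order shattering [1].

**Lemma 4.1.** *Let $\mathcal A$ be a family of $m\ge1$ distinct subsets of a set $G$. In polynomial time one can find $m$ sets $T\subseteq G$, each of size at most $\lg m$, such that any $g:\mathcal A\to\mathbb R$ can be recovered in polynomial time from the $m$ sums $\sum_{A\in\mathcal A:\,A\cap T=\varnothing}g(A)$.*

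*Proof.* We use induction on $|G|$. If $G=\varnothing$, take $T=\varnothing$. Otherwise pick $x\in G$ and put
$$\mathcal A_1=\{A\setminus\{x\}:A\in\mathcal A\},\qquad \mathcal A_2=\{B\in\mathcal A_1: B\in\mathcal A\text{ and }B+x\in\mathcal A\}.$$
Then $|\mathcal A_1|+|\mathcal A_2|=m$ and $|\mathcal A_2|\le m/2$. Take the sets given by induction for $\mathcal A_1$. If $\mathcal A_2$ is nonempty, also take $T+x$ for each set $T$ given for $\mathcal A_2$. These are $m$ sets of size at most $\lg m$.

Extend $g$ by zero. The first group of sums determines $g(B)+g(B+x)$ for all $B\in\mathcal A_1$. This determines $g$ except on the pairs $B,B+x$ with $B\in\mathcal A_2$. After the known terms are subtracted, the sum for $T+x$ equals $\sum_{B\in\mathcal A_2:\,B\cap T=\varnothing}g(B)$. The second group therefore determines the rest. The family sizes add up to $m$ on each level of the recursion, so the time is polynomial. ∎

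For a nonnegative function $\mu$ on sets, define its *projection* on $G$ and its *transform* by
$$\mu_G(B)=\sum_{A:\,A\cap G=B}\mu(A),\qquad\widehat\mu(T)=\sum_{A:\,A\cap T=\varnothing}\mu(A).$$

**Lemma 4.2.** *Suppose that $\mu_G$ is known and $x\notin G$. Suppose also that $\mu_{G+x}(B)$ is known for all but $m\geq 1$ sets $B$ in the support of $\mu_G$. Then $\mu_{G+x}$ can be computed from $m$ evaluations of $\widehat\mu$ on subsets of $G+x$ of size at most $\lfloor\lg m\rfloor+1$. If all these values are known, no evaluation is needed.*

*Proof.* For $B\subseteq G$ put $g(B)=\mu_{G+x}(B)$. By nonnegativity, $g$ vanishes outside the support of $\mu_G$. For $T\subseteq G$ we have $\widehat\mu(T+x)=\sum_{B\subseteq G\setminus T}g(B)$. Subtract the known terms and apply Lemma 4.1 to the $m$ unknown ones. Finally, $\mu_{G+x}(B+x)=\mu_G(B)-g(B)$. ∎

**Theorem 4.1.** *A RUM of support at most $k$ can be reconstructed in polynomial time from slates of size at most $\lfloor\lg k\rfloor+2$. The number of queries is at most $2k^2nH_n$ in expectation and at most $k\binom n2$ always.*

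*Proof.* Order the items uniformly at random as $p_1,\dots,p_n$. In step $r=0,\dots,n-1$, let $R=\{p_1,\dots,p_r\}$ and $s=p_{r+1}$. At the start of the step we know the excess of every cell that fixes exactly $R$. We store only the cells with live edges, of which there are at most $N$. The step learns $\mu=P(\cdot,s)$ and then splits all these cells by $s$, using Lemma 2.1(c).

By (2.1), $\widehat\mu(T)=D_{T+s}(s)$. Lemma 2.1(b) gives $\mu_R$ without queries. We add the items $x=p_{r+2},\dots,p_n$ to the projection one at a time by Lemma 4.2. Since $\mu$ has support at most $k$, the claimed slate size and worst-case count follow.

When $x$ is added to $G\supseteq R$, each $B$ in the support of $\mu_G$ selects a cell $Q$ through $B\cap R$. If $x\notin X(Q)$, then $\mu_{G+x}(B)$ is either $0$ or $\mu_G(B)$, and Lemma 2.1(b) says which. Let $A_j$ be the set of items preceding $s$ in $\pi_j$, and let $Q_j$ be its cell. Adding $x$ thus costs at most $|\{j:x\in X(Q_j)\}|$ queries.

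Fix $j$ and a position $t>r+1$, and let $x=p_t$. Condition on $s$ and on the set $U=R+x$. Then $A_j$ is determined and $x$ is uniform in $U$. If $x\in X(Q_j)$, some prefix $A$ of some $\pi_{j'}$ satisfies
$$(A\cap U)\,\triangle\,(A_j\cap U)=\{x\}.$$
For each $j'$, the sets $A\cap U$ form a chain, which has at most one member of each size. At most two of them are at Hamming distance one from $A_j\cap U$. Hence $\Pr[x\in X(Q_j)]\le2k/(r+1)$. Summing over $j$, $t$, and $r$ gives at most $2k^2nH_n$. ∎

For constant $k$ this is optimal among algorithms with bounded slates. Even a single permutation needs $\Omega(n\log n)$ queries when each query has a bounded number of answers.

## 5 An algorithm with almost optimal query count

Theorem 4.1 splits every cell by the same item. Its extra factor of $k$ comes from cells in which many paths stay close together but each deviates in its own coordinates. Such a cell has small diameter and large width. To reduce the width, we let each cell choose its own split.

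A *splitting tree* is a binary tree of cells whose root is the whole cube. Each cell with a live edge is split by one of its unfixed items, and each cell without a live edge is a leaf. Every live edge is cut exactly once. The *cost* of the tree is
$$\sum_{Q\text{ internal}}(\text{number of edges cut at }Q)\cdot|X(Q)|,$$
which is never more than $nN$.

A *local rule* chooses the split of $Q$ in polynomial time from its random bits and the excesses of $Q$ and its ancestors. For fixed random bits, the resulting tree does not depend on the order in which cells are processed. We can therefore choose that order to keep slates small (Section 5.1), and separately design the rule to keep the cost low (Section 5.2).

### 5.1 Executing a tree with small slates

A cell may fix almost $n$ items. Requiring an item to come after $s$ takes one place on the slate. Requiring it to come before $s$ also doubles the number of queries, through inclusion–exclusion. We show that some unfinished cell can always be isolated with few conditions, very few of which are of the second kind.

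**Lemma 5.1.** *Fix a local rule and a real number $L\ge2$. All live edges and their weights can be found in polynomial time from slates of size at most $L\ln N+\lg k+2$. The number of queries is at most $N^{1/\lg L}$ times the cost of the rule's tree.*

*Proof.* We grow the tree one split at a time. We maintain the excess of every node and the weights of all edges cut so far. Call a current leaf *open* if it has a live edge; Lemma 2.1(b) identifies these leaves. There are at most $N$ of them, and every live edge not yet cut is in one of them.

*Choosing a leaf.* Call an internal node a *fork* if both of its subtrees contain open leaves. For an open leaf $Q$, consider the forks on the path from the root to $Q$. Let $U$ be the set of their split items at which the path takes the $1$-child, and let $W$ be the set of those at which it takes the $0$-child.

Descend randomly from the root. At a fork, take the $1$-child with probability $1/L$. At any other node, take the only child that leads to an open leaf. This descent reaches $Q$ with probability $L^{-|U|}(1-1/L)^{|W|}$. These probabilities sum to one, so we can choose an open leaf $Q$ for which the probability is at least $1/N$. Since $1/L\le1-1/L\le e^{-1/L}$, we obtain
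$$2^{|U|}\le N^{1/\lg L},\qquad|U|+|W|\le L\ln N.\tag{5.1}$$

*Isolating it.* Let $s$ be the item by which the rule splits $Q$. It is not fixed in $Q$, so $s\notin U\cup W$. Let $\mu$ be $P(\cdot,s)$ restricted to tails in $Q$. For $T\subseteq[n]\setminus\{s\}$, equation (2.1) and inclusion–exclusion give
$$\sum_{U'\subseteq U}(-1)^{|U'|}D_{(T\cup W\cup U')+s}(s)=\sum_{\substack{A\supseteq U,\ s\notin A\\A\cap(T\cup W)=\varnothing}}P(A,s).\tag{5.2}$$
Every vertex of $Q$ contains $U$ and avoids $W$. Any other open leaf separates from $Q$ at a fork, so none of its vertices meets both conditions. The right side of (5.2) is therefore $\widehat\mu(T)$ plus terms from edges already cut, and those terms are known. So $\widehat\mu(T)$ can be evaluated with $2^{|U|}$ queries.

*Splitting it.* Lemma 2.1(b) gives the total mass of $\mu$. If it is zero, the split needs no queries. Otherwise the same lemma gives the projection of $\mu$ on the items outside $X(Q)$, which is a single set carrying all the mass. Add the items of $X(Q)\setminus\{s\}$ by Lemma 4.2.

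If the split cuts $m\le k$ edges, this takes at most $m|X(Q)|$ evaluations, on sets of size at most $\lg k+1$. Lemma 2.1(c) then gives the excesses of the two children. The bounds on queries and slates follow from (5.1).

The tree has depth at most $n$ and at most $N$ internal nodes at each depth, so the time is polynomial. ∎

### 5.2 A tree of almost linear cost

Our rule alternates two operations. Splitting by a random sample of items reduces the diameter of the cells. A peeling procedure then turns small diameter into small width. Set
$$\lambda=1+2H_n,\qquad K=\left\lceil2\exp\sqrt{2\ln k\,\ln\lambda}\right\rceil,\qquad h=\lfloor2\log_Kk\rfloor.$$
These choices ensure that
$$\lambda^h\le\exp\left(\frac{2\ln k\,\ln\lambda}{\ln K}\right)\le\exp\sqrt{2\ln k\,\ln\lambda}\le\frac K2.\tag{5.3}$$
In what follows, a cell is abandoned as soon as it has no live edge.

**Peeling.** To *peel* a cell $Q$, choose one of its sources $Z$. For each source $B$ and sink $B'$ with $B\subseteq B'$, form the set
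$$(B\triangle Z)\cup(B'\triangle Z).$$
Let $\mathcal F$ be the family of these sets. By Lemma 2.1(a), $|\mathcal F|\le k^2$, and
$$\text{every }A\in V(Q)\text{ satisfies }A\triangle Z\subseteq F\text{ for some }F\in\mathcal F.\tag{5.4}$$
Indeed, $B\subseteq A\subseteq B'$ implies $A\setminus Z\subseteq B'\setminus Z$ and $Z\setminus A\subseteq Z\setminus B$.

Now run the following procedure $\mathrm{Peel}(Q,\mathcal F)$. The set $Z$ stays the same in all recursive calls.

1. Call an item *rare* if it is not fixed in $Q$ and lies in at least one, but at most $|\mathcal F|/K$, members of $\mathcal F$. List the rare items in a fresh uniformly random order $y_1,\dots,y_t$.
2. Put $Q_0=Q$. For $a=1,\dots,t$, split $Q_{a-1}$ by $y_a$. Let $Q_a$ be the child that agrees with $Z$ on $y_a$, and let $Q'_a$ be the other child.
3. Output $Q_t$. For each $a$, call $\mathrm{Peel}(Q'_a,\{F\in\mathcal F:y_a\in F\})$.

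To count cuts, note that deleting the edges cut so far divides each path $\pi_j$ into *segments*, some of which may be single vertices. Segments of different paths are counted separately. Each segment lies in one current leaf.

**Lemma 5.2.** *Suppose that $Q$ is peeled.*

*(a) If $V(Q)$ has Hamming diameter at most $\Delta$, then every output cell has width at most $2K\Delta$.*

*(b) Each segment in $Q$ is divided into at most $K/2$ segments in expectation.*

*Proof.* Property (5.4) passes to the recursive calls, because $V(Q'_a)\subseteq V(Q)$ and every $A\in Q'_a$ has $y_a\in A\triangle Z$.

Consider a call with family $\mathcal F$ and output $Q_t$, and let $x\in X(Q_t)$. Some member of $V(Q_t)$ differs from $Z$ on $x$, so $x$ lies in a member of $\mathcal F$. Also $x$ is not fixed in $Q_t$, so it is neither rare nor fixed in the call's input cell. It therefore lies in more than $|\mathcal F|/K$ members. Each member has size at most $2\Delta$, so there are at most $2K\Delta$ such items. This proves (a).

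For (b), fix one call and a segment in its input cell. Step 2 cuts an edge of the segment only if its label is some rare item $y_a$ and its tail agrees with $Z$ on $y_1,\dots,y_{a-1}$.

List the rare labels of the segment that are outside $Z$ in path order, as $z_1,z_2,\dots$. The tail of the edge labeled $z_b$ contains $z_1,\dots,z_{b-1}$, so it disagrees with $Z$ on all of them. This edge can be cut only if $z_b$ is the first of $z_1,\dots,z_b$ in the random order. That has probability $1/b$.

List the rare labels inside $Z$ in reverse path order. The tail of the $b$th such edge lacks the previous $b-1$ listed items, so the same bound holds. Step 2 thus cuts at most $2H_n$ edges of the segment in expectation, leaving at most $\lambda$ segments in expectation.

A call at recursion depth $c\ge0$ has $|\mathcal F|\le k^2/K^c$. It has rare items only if $|\mathcal F|\ge K$, which forces $c\le h-1$. Calls at the same depth act on disjoint cells. Revealing the random orders one depth at a time, we get at most $\lambda^h$ segments in expectation. Now apply (5.3). ∎

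**The rule.** Let $I=\lceil\log_Kn\rceil$. Starting from the whole cube, run phases $i=1,\dots,I$. Phase $i$ acts on the cells output by the previous phase, as follows.

1. Form a set $R_i$, common to all cells, by including each item independently with probability $q_i=\min\{1,K^i/n\}$. Split every cell repeatedly until all items of $R_i$ are fixed.
2. Peel every resulting cell.

Since $q_I=1$, all live edges are cut by the end. The rule is local, because $Z$ and $\mathcal F$ are computed from the excess of the cell being peeled.

**Lemma 5.3.** *The expected cost of this tree is at most $N\Lambda$, where*
$$\Lambda=O(K^3\log^2N)=\exp\Big(O\big(\sqrt{\log k\,\log\log n}\big)\Big)\cdot O(\log^2N)=N^{o(1)}.$$

*Proof.* The tree does not depend on the processing order, so we may analyze it phase by phase. Let $Y_i$ be the number of segments after phase $i$, with $Y_0\le k$. The first step of phase $i$ adds at most $k|R_i|$ segments, which is at most $kK^i$ in expectation. Lemma 5.2(b) gives
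$$\mathbb E[Y_i]\le\frac K2\left(\mathbb E[Y_{i-1}]+kK^i\right).$$
By induction, $\mathbb E[Y_i]\le kK^{i+1}$. The number of edges cut in phase $i$ is at most $Y_i$.

Next we bound the widths. For $i<I$, put $\Delta_i=3(\ln N)/q_i=3nK^{-i}\ln N$. Let $\mathcal G$ be the event that, for every $i<I$, any two prefixes of supporting permutations at distance more than $\Delta_i$ differ on an item of $R_i$. There are at most $2N$ prefixes, and hence at most $2N^2$ pairs. A given distant pair agrees on $R_i$ with probability at most $e^{-q_i\Delta_i}=N^{-3}$. So $\mathcal G$ fails with probability at most $2I/N$.

Suppose that $\mathcal G$ holds. Every cell $Q$ peeled in phase $i<I$ fixes $R_i$, so $V(Q)$ has diameter at most $\Delta_i$. By Lemma 5.2(a), every cell split in a phase $i\ge2$ has width at most
$$2K\Delta_{i-1}=6nK^{2-i}\ln N.$$
The right side also bounds the width in phase $1$, where it exceeds $n$.

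If $\mathcal G$ fails, the cost is still at most $nN$. The expected cost is therefore at most
$$\sum_{i=1}^I\mathbb E[Y_i]\cdot6nK^{2-i}\ln N+\frac{2I}{N}\cdot nN\ \le\ 6IK^3N\ln N+2nI.$$
Since $I=O(\log n)$ and $\ln\lambda=O(\log\log n)$, the claim follows. ∎

### 5.3 The reconstruction theorem

**Theorem 5.1.** *A RUM on $n$ items with support at most $k$ can be reconstructed by a zero-error polynomial-time algorithm with any one of the following guarantees.*

*(i) For any $L\ge2$: slates of size at most $L\ln(nk)+\lg k+2$, and at most $(nk)^{1+1/\lg L}\Lambda$ queries in expectation, with $\Lambda$ as in Lemma 5.3.*

*(ii) For any fixed $\delta\in(0,1]$: slates of size $O_\delta(\log2k)$, and $O_\delta((nk)^{1+\delta})$ queries in expectation.*

*(iii) Slates of size $O(\log^2nk)$, whose sizes add up to $(nk)^{1+o(1)}$ in expectation.*

*Proof.* Part (i) combines Lemmas 5.1 and 5.3. Part (iii) follows by taking $L=\max\{2,\lg N\}$.

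For (ii), suppose first that $k\le n^{\delta/2}$. Theorem 4.1 then uses slates of size at most $\lg k+2$. Its expected number of queries is at most $2Nn^{\delta/2}H_n=O_\delta(N^{1+\delta})$.

Otherwise $\ln N\le(1+2/\delta)\ln k$. Apply (i) with $L=2^{2/\delta}$. The slates have size $O_\delta(\log k)$, and the expected number of queries is at most $N^{1+\delta/2}\Lambda=O_\delta(N^{1+\delta})$. ∎

When the weights are commensurable, the usual rounding argument replaces exact probabilities by observed choices. For example, a population of $k$ equally likely users has $w=k$ below.

**Corollary 5.1.** *Fix $\delta\in(0,1]$. Suppose that all probabilities of $D$ are multiples of $1/w$ for a known integer $w$. Then $O_\delta(w^2(nk)^{1+\delta})$ Max-Sample queries, on slates of size $O_\delta(\log2k)$, reconstruct $D$ with probability $1-o(1)$.*

*Proof.* Run Theorem 5.1(ii) with parameter $\delta/3$. Abort if it exceeds its slate bound or $N^{1+2\delta/3}$ queries. With exact answers this happens with probability $o(1)$, by Markov's inequality.

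Each query is used only for one value $D_T(s)$, which is a multiple of $1/w$. Estimate it from $\lceil6w^2\ln N\rceil$ fresh samples and round to the nearest multiple. By Hoeffding's inequality, the result is wrong with probability at most $2N^{-3}$. A union bound over the queries finishes the proof. ∎

## 6 Conclusions

A RUM supported on $k$ permutations is determined by its slates of size $\lfloor\lg k\rfloor+2$, and smaller slates do not suffice in general. Slates a constant factor larger allow reconstruction with almost as few queries as unrestricted slates do. For $k\le2^{n-2}$, the optimal total number of displayed items is $(nk)^{1\pm o(1)}$.

We have not attained both optima with one algorithm. The constant in the slate size of Theorem 5.1(ii) grows as $2^{O(1/\delta)}$, and Theorem 4.1 spends an extra factor of about $k\log n$ in queries. Do $nk\cdot\mathrm{polylog}(nk)$ queries suffice on slates of size at most $\lfloor\lg k\rfloor+2$?
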